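# OPTIMAL MATCHING ON SURFACES AND UNIFORM CONVEXITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For the uniform law on the unit square, the empirical measure converges at the rate $(\log n/n)^{1/2}$ in the dual bounded Lipschitz metric and at the rate $\log^{3/4}n/n^{1/2}$ in the Prokhorov metric. We determine how far these rates extend to regular surfaces, that is, to Ahlfors 2-regular quasisymmetric images of the square. The first rate holds on all of them, but the second does not. Among regular surfaces in $\ell_q$, $2\le q<\infty$, the slowest Prokhorov rate is exactly $\log^{1-1/(2q)}n/n^{1/2}$. Among all regular surfaces it is $\log n/n^{1/2}$, and a Banach space contains a regular surface with this rate if and only if it is not superreflexive.

*Key words and phrases.* Minimax matching, empirical measures, Prokhorov metric, metric surfaces, superreflexivity.

## 1. INTRODUCTION

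Yukich [Yu] used the matching theorems of Ajtai, Komlós and Tusnády [AKT] and of Leighton and Shor [LS] to find the speed of Glivenko–Cantelli convergence on the unit square in two metrics. The rates contain the factors $\log^{1/2}n$ and $\log^{3/4}n$. He also pointed to extensions to other laws and to compact metric spaces. This article asks whether the two exponents belong to all well-behaved two-dimensional spaces.

We work with surfaces on which balls of radius $r$ have mass of order $r^2$ and which have no cusps or narrow necks (Definition 1.2). On these the exponent $1/2$ never changes. The exponent $3/4$, however, can be replaced by any number in $[3/4,1]$, even if one keeps the square and its uniform law and changes only the metric. We construct such metrics and prove a matching upper bound in terms of the uniform convexity of a Banach space containing the surface.

**Notation.** Let $(S,d)$ be a compact metric space with a Borel probability measure $P$. Let $X_1,Y_1,X_2,Y_2,\dots$ be i.i.d. $P$, and let $P_n$ and $P_n'$ be the empirical measures of the first $n$ points $X_i$ and $Y_i$. Open balls and open neighborhoods are written $B(z,r)$ and $A^\varepsilon$. We put $Q:=[0,1]^2$ and write $|\cdot|$ for the Euclidean norm.

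Positive constants $c,C$ may depend on the surface and on the space containing it, and may vary between occurrences. The relation $f\asymp g$ means $cg\le f\le Cg$. An estimate marked "a.s." holds almost surely for all large $n$.

**Definition 1.1.** The dual bounded Lipschitz distance, the Prokhorov distance and the two-sample minimax matching length are
$$\beta(P_n,P):=\sup\Big\{\int f\,d(P_n-P):\ \|f\|_\infty\le1,\ f\text{ is 1-Lipschitz}\Big\},$$
$$\rho(P_n,P):=\inf\{\varepsilon>0:\ P_n(A)\le P(A^\varepsilon)+\varepsilon\text{ for all Borel }A\},$$
$$L_n:=\min_\pi\max_{i\le n}d(X_{\pi(i)},Y_i),$$
where $\pi$ ranges over the permutations of $1,\dots,n$.

**Definition 1.2.** Call $(S,d,P)$ a *regular surface* if
$$P(B(z,r))\asymp r^2\qquad(z\in S,\ 0<r\le\operatorname{diam}S)\tag{1.1}$$
and there is a quasisymmetric homeomorphism $\varphi:Q\to S$. This means that, for some homeomorphism $\eta$ of $[0,\infty)$,
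$$|z-a|\le t|z-b|\quad\Longrightarrow\quad d(\varphi z,\varphi a)\le\eta(t)\,d(\varphi z,\varphi b).\tag{1.2}$$

Regularity, and the orders of the quantities in Definition 1.1, are preserved by bi-Lipschitz changes of $d$.

There is an intrinsic criterion for (1.2). A space is *linearly locally connected* if any two points of $B(z,r)$ are joined by a continuum in $B(z,Cr)$, and any two points outside $B(z,r)$ are joined by a continuum outside $B(z,cr)$. We shall use the following version of the Bonk–Kleiner theorem [BK], due to Lytchak and Wenger [LW, Theorem 1.1]: *a geodesic space which is homeomorphic to $Q$, has a boundary of finite length, satisfies (1.1) and is linearly locally connected admits a homeomorphism satisfying (1.2).* (They state (1.1) for Hausdorff measure, to which any measure satisfying (1.1) is comparable.)

**Definition 1.3.** A Banach space is *$q$-convex*, $2\le q<\infty$, if it has an equivalent norm such that
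$$\Big\|\frac{a+b}2\Big\|^q+c\,\Big\|\frac{a-b}2\Big\|^q\le\frac{\|a\|^q+\|b\|^q}2\quad\text{for all }a,b.\tag{1.3}$$
By convention every Banach space is $\infty$-convex, and $1/\infty=0$.

For $1<p<\infty$, the space $\ell_p$ is $\max(p,2)$-convex. By Pisier's theorem [Pi1], a space is superreflexive if and only if it is $q$-convex for some finite $q$. See [Pi2] for these facts.

## 2. TRANSPORTATION COST AND THE METRIC $\beta$ ON REGULAR SURFACES

For the uniform law on the Euclidean square,
$$E\beta(P_n,P)\asymp(\log n/n)^{1/2};\tag{2.1}$$
see [AKT] and [Yu, Theorem 2.1]. The limiting constant was recently found on the torus [AGGT] and on the square [HWWM]. On a general space satisfying (1.1), entropy estimates give only $O(\log n/n^{1/2})$. On regular surfaces nothing is lost.

**Theorem 2.1.** *On every regular surface, $\beta(P_n,P)\asymp(\log n/n)^{1/2}$ in expectation and a.s.*

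In this section and the next we identify $S$ with $Q$ by means of $\varphi$. In these coordinates $P$ need not be Lebesgue measure. Dyadic squares are taken half-open, except along $\partial Q$, so that each generation partitions $Q$. For such a square $R$, let $z_R$ be its center and $D(R)$ its $d$-diameter.

**Lemma 2.2.** *There is an $\alpha>0$ such that every dyadic square $R$ of side $h$ satisfies $P(R)\asymp D(R)^2$ and $D(R)\le Ch^\alpha$. Its parent $R'$ satisfies $D(R')\le CD(R)$.*

*Proof.* If $a\in R$ and $b\notin R$, then $|z_R-a|\le2|z_R-b|$. By (1.2), $R$ contains $B(z_R,cD(R))$, and the first claim follows from (1.1). For the last claim apply (1.2) with $z=z_R$, $a\in R'$ and $b$ a corner of $R$.

Finally, let $\omega(r):=\max\{d(z,a):|z-a|\le r\}$ and choose $\tau\in(0,1)$ with $\eta(\tau)\le1/2$. Then $\omega(\tau r)\le\omega(r)/2$ for $r\le1/2$, which gives the second claim. Q.E.D.

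*Proof of Theorem 2.1.* For the upper bound we carry out the Fourier argument of Bobkov and Ledoux [BL] in the new coordinates. Divide $Q$ into $M^2$ equal dyadic squares with $D(R)\le1/n$ and $\log M\le C\log n$. If $f$ is 1-Lipschitz for $d$, then, summing over pairs of squares with a common side,
$$\sum_{R\sim R'}(f(z_R)-f(z_{R'}))^2\le C\sum_RD(R)^2\le C\sum_RP(R)=C.$$
The quadratic form on the left is diagonalized by the orthonormal discrete cosine basis $\psi_{ab}$, $0\le a,b<M$. Here $\psi_{00}$ is constant, $|\psi_{ab}|\le2/M$, and the eigenvalues are
$$\kappa_{ab}=4\sin^2\frac{\pi a}{2M}+4\sin^2\frac{\pi b}{2M}\ge\frac{4(a^2+b^2)}{M^2}.$$
The coefficient $\zeta_{ab}:=\sum_R\psi_{ab}(R)(P_n-P)(R)$ satisfies $E\zeta_{ab}^2\le4/(nM^2)$, and $\zeta_{00}=0$. By the Cauchy–Schwarz inequality,
$$E\beta(P_n,P)\le\frac2n+C\Big(\sum_{(a,b)\ne(0,0)}\frac{E\zeta_{ab}^2}{\kappa_{ab}}\Big)^{1/2}\le C\Big(\frac{\log n}n\Big)^{1/2}.$$

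For the lower bound we use a map going back to Besicovitch [Be]. Let $\Phi(z)\in\mathbf R^2$ be the pair of $d$-distances from $z$ to the left and bottom sides of $Q$. This map is $\sqrt2$-Lipschitz. Opposite sides are at positive distance, so the Poincaré–Miranda theorem shows that $\Phi(S)$ contains a square $Q_0=[0,r_0]^2$.

By (1.1), the law $\mu:=P\circ\Phi^{-1}$ gives mass at least $cr^2$ to every small disc of radius $r$ centered in $Q_0$. Differentiation of measures yields $\mu=\theta\mu'+(1-\theta)\mu''$, where $0<\theta<1$, $\mu'$ is uniform on $Q_0$, and $\mu''$ is a probability measure. If $N$ of the $n$ sample points come from $\mu'$, then
$$n(\mu_n-\mu)=N(\mu'_N-\mu')+(n-N)(\mu''_{n-N}-\mu'')+(N-\theta n)(\mu'-\mu'').$$
Given $N$, the middle term is centered and independent of the first. Jensen's inequality and (2.1) now give
$$\sqrt2\,nE\beta(P_n,P)\ge nE\beta(\mu_n,\mu)\ge c(n\log n)^{1/2}-2E|N-\theta n|.$$
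The last term is at most $n^{1/2}$, so the assertion about expectations is proved.

For $D_n:=n\beta(P_n,P)$, the bounded differences inequality gives
$$\Pr\{|D_n-ED_n|>tn^{1/2}\}\le2e^{-t^2/2}.$$
This yields the a.s. upper bound. It also yields the a.s. lower bound along $n_k=k^m$, for a large fixed integer $m$. If $n_k\le n<n_{k+1}$, then $|D_n-D_{n_k}|$ is bounded by a copy of $D_{n-n_k}$. Outside an event of probability $2n^{-2}$, this is at most $C((n-n_k)\log n)^{1/2}=o(n^{1/2})$. The Borel–Cantelli lemma completes the proof. Q.E.D.

## 3. UNIFORM CONVEXITY AND THE METRIC $\rho$

Leighton and Shor [LS] found the order $\log^{3/4}n/n^{1/2}$ for minimax matching in the square, and Yukich [Yu, Theorem 3.1] showed that $\rho(P_n,P)$ has the same order. Talagrand [Ta] gave a proof based on the convexity of ellipsoids. The upper bound has since been extended to Lipschitz domains [GS] and to smooth closed surfaces [GGHS], by reduction to flat pieces. For the square, the limiting constant of the expected matching length is now known to exist [COPW].

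A regular surface need not admit bi-Lipschitz charts [La], so we estimate its discrepancies directly.

**Theorem 3.1.** *Let $2\le q\le\infty$, and let $S$ be a regular surface contained, with the induced metric, in a $q$-convex Banach space. Then*
$$\rho(P_n,P)+L_n\le C\,\frac{\log^{1-1/(2q)}n}{n^{1/2}}\qquad\text{a.s.}\tag{3.1}$$

Thus the Leighton–Shor upper bound holds on every regular surface in $\mathbf R^m$ or in Hilbert space. Since every compact metric space embeds isometrically in $\ell_\infty$, the bound $C\log n/n^{1/2}$ holds on all regular surfaces.

*Proof.* If $q<\infty$, we may assume that the norm satisfies (1.3). For large $n$ put
$$\lambda:=\log n,\qquad s:=\lambda^{-1/q},\qquad\delta:=\lambda(s/n)^{1/2},\qquad\nu:=P_n-P.$$
Then $\delta$ is the rate in (3.1), $\lambda^{-1/2}\le s\le1$, and $n\delta^2\ge\lambda^{3/2}$.

Call the maximal dyadic squares with $D(R)\le\delta$ *cells*. By Lemma 2.2 they partition $Q$, and each has measure $\asymp\delta^2$. Their corners cut their sides into segments, called *edges*. The resulting plane graph has at most $Cn$ vertices, each of degree at most four. By (1.1), a cell touches at most $C$ other cells and so is bounded by at most $C$ edges.

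A *contour* is an oriented path of edges not lying in $\partial Q$ which becomes a simple closed curve in the sphere $Q/\partial Q$. It is of one of two *types*: a loop in the open square, or a path with both ends on $\partial Q$. Write $|\gamma|$ for the number of edges of a contour $\gamma$, and $U_\gamma$ for the union of the cells on its left in the sphere. As in [LS], the main step is a discrepancy estimate.

**Lemma 3.2.** *For large $n$, with probability at least $1-n^{-2}$, every contour satisfies $|\nu(U_\gamma)|\le C\delta^2|\gamma|$.*

*Proof.* Fix $N=2^J$ and consider the contours with $N/2<|\gamma|\le N$. We may assume $J\le C\lambda$. List the vertices of $\gamma$ as $\gamma(0),\dots,\gamma(N)$, repeating the last one if necessary.

For $0\le j\le J$, let $\mathcal D_j$ be the family of closed dyadic subintervals of $[0,N]$ of length $2^j$. For $I\in\mathcal D_j$, let $\gamma_I$ be the affine map into the Banach space which agrees with $\gamma$ at the ends of $I$. Set
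$$b_I:=\max_{t\in I\cap\mathbf Z}\|\gamma(t)-\gamma_I(t)\|,\qquad r_j:=s2^j\delta,\qquad k_I:=1+\lfloor b_I/r_j\rfloor.$$
The $b_I$ are parametrized analogs of the flatness numbers of Jones [Jo]. Since $b_I\le2^j\delta$, we have $k_I\le2/s$. Let $\bar k_j$ be the average of $k_I$ over $\mathcal D_j$.

*Step 1: most arcs are nearly straight.* We claim that
$$\sum_{j=0}^J\bar k_j\le C\lambda.\tag{3.2}$$
This is clear if $q=\infty$, so let $q<\infty$.

Let $v_I$ be the derivative of $\gamma_I$; then $\|v_I\|\le\delta$. If $I'$ and $I''$ are the halves of $I$, then $v_I=(v_{I'}+v_{I''})/2$. Put $m_I:=\|v_{I'}-v_{I''}\|/2$, and let $\mu_j^q$ be the average of $m_I^q$ over $\mathcal D_j$, $j\ge1$. Inequality (1.3) telescopes to
$$\sum_j\mu_j^q\le C\delta^q.$$
Refining the affine interpolation one level at a time gives, for $I\in\mathcal D_j$,
$$b_I\le\sum_{i=1}^j2^i\max\{m_{I'}:I'\in\mathcal D_i,\ I'\subset I\}.$$
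The average over $I$ of the $i$th maximum is at most $2^{(j-i)/q}\mu_i$. Hence, by Hölder's inequality,
$$\sum_j(\bar k_j-1)\le\frac1{s\delta}\sum_{i\le j}2^{-(j-i)(1-1/q)}\mu_i\le\frac C{s}J^{1-1/q}\le C\lambda.$$

*Step 2: coding.* Choose a maximal $r_j$-separated subset of $S$, and let $\pi_j$ be a nearest point map onto it. The *label* of $I=[u,v]\in\mathcal D_j$ is $(k_I,\pi_j\gamma(u),\pi_j\gamma(v))$. The *$j$-code* of $\gamma$ consists of its type and the labels of all intervals in $\mathcal D_j,\dots,\mathcal D_J$.

By affine interpolation, the label of $I\in\mathcal D_j$ determines each $\gamma(t)$, $t\in I\cap\mathbf Z$, to within $2k_Ir_j$. By (1.1), there are then at most $Ck_I^2$ possibilities for each of the three net points in the labels of the halves of $I$. The net at level $J$ has at most $Cn$ points. So at most $Cn^2\prod_I(Ck_I^6)$ of the $j$-codes have prescribed values $k_I$.

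Give a $j$-code the weight
$$H_j:=A\Big(\lambda+\sum_{i\ge j}\sum_{I\in\mathcal D_i}k_I\Big)=A(\lambda+N2^{-j}\tilde k_j),\qquad\tilde k_j:=\sum_{i\ge j}2^{j-i}\bar k_i.$$
If the constant $A$ is large, then $\sum_{k\ge1}Ck^6e^{-Ak}\le1$, and therefore
$$\sum_{j\text{-codes}}e^{-H_j}\le n^{-4}.\tag{3.3}$$
Let the $(-1)$-code be $\gamma$ itself, with $\tilde k_{-1}:=1$ and $H_{-1}:=A(\lambda+2N)$. There are at most $Cn5^N$ contours, so (3.3) also holds for $j=-1$. Note that
$$\tilde k_j\le4/s,\qquad\sum_j\tilde k_j\le C\lambda.\tag{3.4}$$

*Step 3: the area between two contours.* Let $\gamma$ and $\gamma'$ have the same $j$-code, $j\ge0$. We claim that $U_\gamma$ differs from $U_{\gamma'}$, or from its complement, by a set of measure at most
$$a_j:=CN\delta^2(1+s2^j\bar k_j).\tag{3.5}$$

For $0\le t<N$, form the closed Euclidean polygon in $Q$ with vertices $\gamma(t),\gamma(t+1),\gamma'(t+1),\gamma'(t)$. If the contours end on $\partial Q$, add one polygon for $t=0$ and one for $t=N$. Each consists of the segment from $\gamma(t)$ to $\gamma'(t)$ and the shorter boundary arc between these points. That arc is at most twice as long as the segment.

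For integers $t\in I\in\mathcal D_j$ we have $d(\gamma(t),\gamma'(t))\le4k_Ir_j$. Put $w_I:=k_Ir_j+\delta$. By (1.2), each polygon belonging to $I$ lies in a Euclidean disc centered at $\gamma(t)$ whose intersection with $Q$ lies in $B(\gamma(t),Cw_I)$.

Modulo 2, the sum of all the polygons is $\gamma+\gamma'$ plus arcs of $\partial Q$. Thus $1_{U_\gamma}+1_{U_{\gamma'}}$ plus the sum of their winding numbers is constant modulo 2 on the open square, off finitely many segments. The winding numbers vanish outside the discs. So $1_{U_\gamma}+1_{U_{\gamma'}}$ is constant modulo 2 on the union of the cells meeting no disc.

Every remaining cell lies within $d$-distance $Cw_I$ of $\gamma(I\cap\mathbf Z)$ for some $I\in\mathcal D_j$. Since $\delta\le w_I\le3\cdot2^j\delta$, this neighborhood is covered by $C2^j\delta/w_I$ balls of radius $Cw_I$. Its measure is therefore at most $C2^j\delta w_I$. Summing over $I$ proves (3.5).

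The same argument, with the constant path at $\gamma(0)$ in place of $\gamma'$, shows that $U_\gamma$ or its complement has measure at most $a_{J+1}:=CN^2\delta^2$.

*Step 4: chaining.* Fix a representative contour for every code that occurs. Let $U_j$ be the left region of the representative of the $j$-code of $\gamma$. Thus $U_{-1}=U_\gamma$. Put $U_{J+1}:=\emptyset$.

The $j$-code determines $U_j$, $U_{j+1}$, $H_j$ and $a_{j+1}$. By Step 3, $U_j$ differs from $U_{j+1}$ or its complement by a set of measure at most $a_{j+1}$. Complementation does not change $|\nu(U)|$. Bernstein's inequality therefore gives
$$|\nu(U_j)|\le|\nu(U_{j+1})|+C(a_{j+1}H_j/n)^{1/2}+CH_j/n\tag{3.6}$$
with probability at least $1-2e^{-H_j}$. By (3.3), with probability at least $1-n^{-2}$ this holds for all $J$, all $j$ and all codes.

It remains to add these inequalities. By (3.4),
$$\sum_jH_j/n\le C(\lambda(J+2)+N/s)/n\le CN\lambda/n\le CN\delta^2.$$
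Also $a_{J+1}H_J\le CN^2\delta^2\lambda$, while for $j<J$
$$a_{j+1}H_j\le C\delta^2\big(\lambda N2^j+N^22^{-j}/s+N^2s\,\bar k_{j+1}\tilde k_j\big).$$
Using (3.2), (3.4) and the Cauchy–Schwarz inequality, we obtain
$$\sum_j(a_{j+1}H_j/n)^{1/2}\le CN\delta\,n^{-1/2}\big(\lambda^{1/2}+s^{-1/2}+\lambda s^{1/2}\big)\le CN\delta^2.$$
Since $N<2|\gamma|$, the lemma follows. Q.E.D.

We now complete the proof of Theorem 3.1. Let $U$ be a union of cells, and let $\partial U$ be the set of edges separating a cell in $U$ from a cell outside $U$. Orient these edges with $U$ on the left. In $Q/\partial Q$ every vertex then has equal in-degree and out-degree, so $\partial U$ splits into edge-disjoint contours $\gamma_i$. The function $1_U-\sum_i1_{U_{\gamma_i}}$ takes equal values on adjacent cells and is therefore constant. On the event of Lemma 3.2,
$$|\nu(U)|\le C\delta^2\operatorname{card}\partial U.\tag{3.7}$$
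Moreover, by Chernoff's inequality, every cell satisfies $P_n(R)\ge P(R)/2$ outside an event of probability $Cn\exp(-c\lambda^{3/2})$.

Hall's condition follows by averaging over layers, as in [COPW, Lemma 2]. Given a Borel set $A$, let $W_0$ be the union of the cells meeting $A$. Obtain $W_{i+1}$ from $W_i$ by adding all adjacent cells. Fix an integer $k$, and let $M$ be the number of cells in $W_k\setminus W_0$. For some $i<k$ the layer $W_{i+1}\setminus W_i$ has at most $M/k$ cells, so $\operatorname{card}\partial W_i\le CM/k$. By (3.7),
$$P(W_k)-P_n(W_0)=P(W_k\setminus W_i)+P_n(W_i\setminus W_0)-\nu(W_i)\ge(c-C/k)M\delta^2.$$
This is nonnegative when $k$ is a large constant.

Thus a.s. $P_n(A)\le P(A^\varepsilon)$ for all $A$, where $\varepsilon:=(k+2)\delta$. In particular $\rho(P_n,P)\le\varepsilon$. The same inequality holds for $P_n'$, and taking complements gives $P(A)\le P_n'(A^\varepsilon)$ for all $A$. Hence $P_n(A)\le P_n'(A^{2\varepsilon})$, and Hall's marriage theorem gives $L_n\le2\varepsilon$. Q.E.D.

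## 4. LOWER LAYERS AND SURFACES WITH SLOW CONVERGENCE

The lower bound in [Yu] comes from Shor's construction [Sh] of a lower layer with large discrepancy. At each of about $\log n$ stages the boundary is tilted by an amount $s$, and the discrepancy grows by about $(s/n)^{1/2}$. In the plane the slope must stay bounded, which leads to $s=\log^{-1/2}n$. We construct surfaces on which larger values of $s$ can be used.

**Theorem 4.1.** *Suppose that either $V=\ell_q$ with $2\le q<\infty$, or $V$ is any non-superreflexive Banach space and $q=\infty$. Let $P$ be the uniform law on $Q$. There is a continuous injection $F:Q\to V$ such that, for the metric $d(z,z'):=\|F(z)-F(z')\|$, the space $(Q,d,P)$ is a regular surface and*
$$\rho(P_n,P)\asymp L_n\asymp\frac{\log^{1-1/(2q)}n}{n^{1/2}}\qquad\text{a.s.}\tag{4.1}$$

By Theorem 2.1, all these surfaces still have $\beta(P_n,P)\asymp(\log n/n)^{1/2}$.

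Two ideas in the construction are borrowed. Laakso [La] built a surface with branching paths at all scales, in order to obstruct bi-Lipschitz embeddings. Johnson and Schechtman [JS] showed that graphs of this kind embed uniformly in every non-superreflexive space.

*Proof.* An *$(m,s)$-tree* is a family of vectors $v_w$, indexed by the words $w$ in the letters $\pm1$ of length less than $m$, such that
$$s\le\|v_w\|\le4s,\qquad\Big\|\sum_{i=1}^rw_iv_{w_1\dots w_{i-1}}\Big\|\le2\quad(r\le m,\ w_i=\pm1).\tag{4.2}$$
Put $s_k:=2^{-k/q}$ if $q<\infty$, and $s_k:=1/4$ otherwise.

We choose in $V$ a sequence of linearly independent finite-dimensional subspaces, such that the projections of their sum onto the individual summands are uniformly bounded. The summands are:

- for each $k\ge1$, the span of a $(2^k,s_k)$-tree $(v^k_w)$;
- the lines spanned by two unit vectors $\mathbf e$ and $\mathbf e'$;
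- the lines spanned by countably many further unit vectors, called *spare*.

In $\ell_q$, use disjoint sets of coordinates. An $(m,m^{-1/q})$-tree is obtained by letting $v_w$ be $m^{-1/q}$ times the $i$th basis vector whenever $w$ has length $i-1$.

If $V$ is not superreflexive, neither is any closed subspace of finite codimension. By James's theorem ([Ja]; see [Pi2, Chapter 11]), for every $m$ the unit ball of such a subspace contains points $x_w$, indexed by words of length at most $m$, with
$$x_w=(x_{w+}+x_{w-})/2,\qquad\|x_{w+}-x_{w-}\|\ge1/2.$$
The vectors $(x_{w+}-x_{w-})/2$ form an $(m,1/4)$-tree. Now choose the summands successively by Mazur's method. Given the sum $G$ of the first $i$ summands, take the next one inside a closed finite-codimensional subspace $Z$ such that $\|g\|\le(1+2^{-i})\|g+z\|$ for all $g\in G$, $z\in Z$.

**The construction.** For $j\ge1$, let $\mathcal T_j$ consist of the $32^j$ open intervals
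$$32^{-j}\big(a+\tfrac{15}{32},\,a+\tfrac{17}{32}\big),\qquad a=0,\dots,32^j-1.$$
For each such interval $I$ put $\phi_I(x):=\operatorname{dist}(x,\mathbf R\setminus I)$. The ends and the center of $I\in\mathcal T_j$ lie in $32^{-j-1}\mathbf Z$. An interval $I'$ of a later level is therefore at distance at least $15\max\phi_{I'}$ from these three points. If it meets $I$, then it lies in one half of $I$ and
$$\phi_{I'}\le\phi_I/15.\tag{4.3}$$

The $k$th *block*, $k\ge1$, is $\mathcal B_k:=\bigcup\{\mathcal T_j:2^k<j\le2^{k+1}\}$. Given $x\in[0,1]$, let $I_1\supset\dots\supset I_r$ be the intervals of $\mathcal B_k$ containing $x$, where $0\le r\le2^k$. For $\sigma\in\{-1,1\}^r$ define the *node*
$$p_{k,\sigma}(x):=x\mathbf e+2^{-k}\mathbf e'+\sum_{i=1}^r\sigma_i\phi_{I_i}(x)\,v^k_{w_1\dots w_{i-1}},\qquad w_i:=\sigma_i\phi'_{I_i}(x).$$
The word $w_1\dots w_{i-1}$ is well defined and constant on $I_i$.

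If a sign $\sigma_I$ is attached to every $I\in\mathcal B_k$, then taking $\sigma_i=\sigma_{I_i}$ selects one node for each $x$. Call the resulting curve a *track*. It is continuous and piecewise affine, with derivative $\mathbf e+\sum_iw_iv^k_{w_1\dots w_{i-1}}$. By (4.2), every track is 3-Lipschitz.

For fixed $x$, order the nodes by increasing $2^{-k}$, and lexicographically within each block. Add $x\mathbf e$ as the least node. Join consecutive nodes $a,a'$ by the *link*
$$(1-t)a+ta'+2\min(t,1-t)\,\|a-a'\|\,\mathbf u,\qquad0\le t\le1.\tag{4.4}$$
Here $\mathbf u$ is a spare vector which depends only on the *name* of the link, and different names receive different vectors. The names are as follows:

- the link from the last node of block $k+1$ to the first node of block $k$ has name $k$;
- the link from $\sigma=(\tau,-,+,\dots,+)$ to $\sigma'=(\tau,+,-,\dots,-)$, where $\tau$ has length $i-1$, has name $(I_i,\tau)$.

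The length of a link lies between $\|a-a'\|$ and $3\|a-a'\|$. The nodes and links over $x$ form a path $\Gamma_x$ starting at $x\mathbf e$.

**Lemma 4.2.** *Uniformly in $x$, the length $h(x)$ of $\Gamma_x$ satisfies $h(x)\asymp1$, and the arc of $\Gamma_x$ between any two points $p,p'$ has length at most $C\|p-p'\|$.*

*Proof.* Suppose that $\sigma$ and $\sigma'$ first differ in place $i$, and put $b:=s_k\phi_{I_i}(x)$. The $i$th terms of the corresponding nodes differ by between $2b$ and $8b$ in norm. By (4.3), the later terms contribute at most $8b/14$. Thus
$$b\le\|p_{k,\sigma}(x)-p_{k,\sigma'}(x)\|\le9b.\tag{4.5}$$
The arc between these nodes consists of links whose names involve $I_{i+l}$, $l\ge0$, and there are at most $2^l$ such links for each $l$. Its length is at most $27b\sum_l(2/15)^l\le32b$. This proves the second assertion for two nodes of one block.

It also shows that block $k$ has length at most $C2^{-k}$. The same bound holds for the link named $k$, and hence for the whole arc from $x\mathbf e$ to the last node of block $k$. On the other hand, the $\mathbf e'$-coordinates of a node of block $k$ and of an earlier node outside that block differ by at least $2^{-k-1}$. This gives $h(x)\asymp1$, and the second assertion for all pairs of nodes.

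If $p,p'$ lie on one link, with parameters $t,t'$, their arc has length at most $3|t-t'|\,\|a-a'\|$. Deleting the $\mathbf u$-coordinate shows that this is at most $C\|p-p'\|$.

Suppose finally that $p$ lies on a link which does not contain $p'$. The $\mathbf u$-coordinate of $p-p'$ is then $2\min(t,1-t)\|a-a'\|$. So $p$ is within arc length $C\|p-p'\|$ of a node. The same is true of $p'$, and the estimate for nodes completes the proof. Q.E.D.

Define $F(x,y)$ to be the point of $\Gamma_x$ at arc length $yh(x)$ from $x\mathbf e$. Its $\mathbf e$-coordinate is $x$. Together with Lemma 4.2, this gives
$$|x-x'|\le C\,d((x,y),(x',y')),\qquad d((x,y),(x,y'))\asymp|y-y'|.\tag{4.6}$$
In particular $F$ is injective.

**Lemma 4.3.** *$F$ is continuous, and $(Q,d,P)$ is a regular surface.*

*Proof.* The ends of the link with a given name move along two fixed tracks. For a name $(I,\tau)$, these tracks may be chosen to coincide outside $I$.

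The ends of the intervals in $\mathcal B_1,\dots,\mathcal B_k$ cut $[0,1]$ into finitely many closed pieces. On each piece, the part of $\Gamma_x$ from block $k$ onward is a polygon with continuously moving vertices. At an end of an interval $I$, the links $(I,\tau)$ shrink to points and the other links keep their names. The omitted part of $\Gamma_x$ has length at most $C2^{-k}$. Letting $k\to\infty$ shows that $h$ and $F$ are continuous. So $d$ induces the usual topology on $Q$.

Call $g:[0,1]\to[0,1]$ a *section* if $x\mapsto F(x,g(x))$ is 9-Lipschitz. Every track defines a section, and the constants $0$ and $1$ are sections. Formula (4.4), with $t$ fixed and $a,a'$ moving along the two tracks above, also defines a section. So every point of $Q$ lies on the graph of a section. By (4.6) and the triangle inequality, every section satisfies
$$d\big((x_0,g(x_0)),(x,y)\big)\asymp|x-x_0|+|y-g(x)|.\tag{4.7}$$
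Fubini's theorem now gives (1.1).

By following a section and then a vertical segment, we can join any $z,z'$ by a path of $d$-length at most $Cd(z,z')$. Hence $d$ is bi-Lipschitz equivalent to a geodesic metric, and the first half of linear local connectedness holds. By (4.6), and by (4.7) with $g=0$ and $g=1$, the metric $d$ is comparable to the Euclidean distance on $\partial Q$. In particular $\partial Q$ has finite length.

Let $p,p'\notin B(z,r)$, and take a section through $z$. Move $p$ and $p'$ vertically away from its graph until they reach points $b,b'\in\partial Q$. By (4.7) they stay outside $B(z,c_1r)$. If both boundary arcs from $b$ to $b'$ met $B(z,c_2r)$, then a boundary arc of $d$-diameter at most $Cc_2r$ would meet this ball and contain $b$ or $b'$. This is impossible when $c_2$ is small enough.

So the space is linearly locally connected. The theorem of Lytchak and Wenger quoted in §1 supplies a parametrization satisfying (1.2). Q.E.D.

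**The discrepancy.** Let $\mathcal A_k$ be the finite family of sets $\{(x,y):y\le g(x)\}$, where $g$ is the section defined by a track of block $k$. These sets play the role of lower layers. For $A\in\mathcal A_k$,
$$P(A^\varepsilon)\le P(A)+C_0\varepsilon.\tag{4.8}$$
Indeed, a point $(x,y)\in A^\varepsilon\setminus A$ is joined to $A$ by a path of length at most $C\varepsilon$. This path meets the graph of $g$, and (4.7) gives $y-g(x)\le C_0\varepsilon$.

Given a large $n$, let $k$ be the largest integer with $32^{2^{k+1}}\le n^{1/4}$. Then $2^k\asymp\log n$. Put
$$Z_n:=\max_{A\in\mathcal A_k}(P_n-P)(A).$$

**Lemma 4.4.** *For large $n$, with probability at least $1-\exp(-c\log^{3/2}n)$,*
$$Z_n\ge c\log^{1-1/(2q)}n/n^{1/2}.$$

*Proof.* Let the *lens* $\Lambda(I,\tau)$ be the set of $(x,y)$, $x\in I$, such that $F(x,y)$ lies on the link $(I,\tau)$ and is not one of its ends. Different lenses are disjoint. If $I\in\mathcal T_j\subset\mathcal B_k$, then (4.5) gives
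$$P(\Lambda(I,\tau))\asymp s_k\int\phi_I\asymp s_k32^{-2j}.$$
By the choice of $k$, this is at least $1/n$.

Let $N$ be a Poisson variable of mean $n$, independent of the sample, and put $\xi:=\sum_{i\le N}\delta_{X_i}-nP$. Choose signs $\sigma_I$, $I\in\mathcal B_k$, one level at a time, starting from the coarsest. When $I$ is reached, let $\tau$ list the signs of the intervals of $\mathcal B_k$ strictly containing it. Inspect the lens $\Lambda_I:=\Lambda(I,\tau)$. Put $\sigma_I=1$ if $\xi(\Lambda_I)>0$, and $\sigma_I=-1$ otherwise.

Let $A\in\mathcal A_k$ be the set below the resulting track. Because the nodes are ordered lexicographically, $A$ contains $\Lambda_I$ if $\sigma_I=1$ and is disjoint from it otherwise. If $W$ is the union of the inspected lenses, then
$$\xi(A)=\sum_{I\in\mathcal B_k}\xi(\Lambda_I)^++\xi(A\setminus W).$$
The event that the procedure returns a given family of signs depends only on the Poisson points in the corresponding set $W$. Therefore $E\xi(A\setminus W)=0$.

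Given the earlier inspections, the number of points in $\Lambda_I$ is Poisson with mean $nP(\Lambda_I)\ge1$. Hence $E\xi(\Lambda_I)^+\ge c(ns_k)^{1/2}32^{-j}$ for $I\in\mathcal T_j$. There are $32^j$ intervals at level $j$ and $2^k$ levels, so
$$E\xi(A)\ge c\,2^k(ns_k)^{1/2}\ge c\,n^{1/2}\log^{1-1/(2q)}n.$$

Since $\xi(A)\le nZ_n+|N-n|$ and $E|N-n|\le n^{1/2}$, the same lower bound holds for $nEZ_n$, with a smaller $c$. Changing one sample point changes $nZ_n$ by at most 1. The bounded differences inequality gives
$$\Pr\{Z_n<EZ_n/2\}\le\exp(-n(EZ_n)^2/2)\le\exp(-c\log^{3/2}n).$$
Q.E.D.

We can now finish the proof of Theorem 4.1. The upper bounds in (4.1) follow from Theorem 3.1 and Lemma 4.3. By (4.8) and the definition of $\rho$,
$$Z_n\le(C_0+1)\rho(P_n,P),$$
so Lemma 4.4 gives the lower bound for $\rho$.

For $L_n$, condition on the $X$ points and suppose that the event of Lemma 4.4 occurs. Let $A$ attain $Z_n$, and put $\varepsilon:=Z_n/(2C_0)$. Then $P(A^\varepsilon)\le P_n(A)-Z_n/2$. By Hoeffding's inequality, $P_n'(A^\varepsilon)<P_n(A)$ outside an event of conditional probability at most $\exp(-nZ_n^2/2)$. In that case every matching pairs some $X$ point of $A$ with a $Y$ point outside $A^\varepsilon$, and so $L_n\ge\varepsilon$. All the exceptional probabilities are summable in $n$. Q.E.D.

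**Consequences for Banach spaces.** Theorems 3.1 and 4.1, together with Pisier's theorem, give a characterization of superreflexivity by Glivenko–Cantelli rates.

**Corollary 4.5.** *A Banach space is superreflexive if and only if every regular surface in it satisfies $\rho(P_n,P)=o(\log n/n^{1/2})$ almost surely. The same is true with $L_n$ in place of $\rho(P_n,P)$.*

For a Banach space $V$ of dimension at least two, let $\alpha(V)$ be the infimum of the numbers $\alpha$ such that $\rho(P_n,P)=O(\log^\alpha n/n^{1/2})$ a.s. on every regular surface in $V$. A flat square shows that $\alpha(V)\ge3/4$, by [Yu, Theorem 3.1]. The two theorems then give
$$\alpha(\ell_p)=\begin{cases}1,&p=1\text{ or }p=\infty,\\ 3/4,&1<p\le2,\\ 1-1/(2p),&2\le p<\infty.\end{cases}$$
For a general superreflexive $V$, let $q(V)$ be the infimum of the $q$ for which $V$ is $q$-convex. Theorem 3.1 shows that $\alpha(V)\le1-1/(2q(V))$. We do not know whether equality always holds.
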